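# The Optimal Duality Gap of Hierarchical Minimax Fair Optimization under General Fairness Constraints

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Minimax fair learning over a client-edge-cloud network seeks a model that performs well under every weighting of the edge areas in a prescribed convex set $\mathcal P$. For convex losses, the HierMinimax algorithm of Xu et al. has duality gap $O(K^{-1/2})$ after $K$ cloud rounds. We determine the optimal gap under full participation, up to logarithmic factors, for every $\mathcal P$ that contains the uniform weights. Its statistical part is proportional to the Gaussian complexity of $\mathcal P$, although the noise is only assumed to have bounded variance. With ample local computation the optimal gap is $\Theta(\min\{\sqrt\Psi R/K,\ LR^2/K^2\})$, where $\Psi$ is the gradient dissimilarity, $L$ the smoothness and $R$ the diameter of the domain. The upper bound comes from a new algorithm, ChainMinimax. The lower bound holds for all randomized algorithms in high dimension.

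**KEYWORDS:** minimax fairness, hierarchical networks, Gaussian complexity, lower bounds

## 1 INTRODUCTION

In federated learning (FL), groups of clients with losses $f_1,\dots,f_N$ train one model by minimizing

$$F(w,p)=\sum_{e=1}^N p_ef_e(w)\tag{1}$$

for fixed weights $p$. The clients often reach the cloud through edge servers [13]. Training then consumes three resources: local computation, client-edge aggregations and edge-cloud rounds.

A model trained with fixed weights may serve some groups badly. Minimax fairness [14] therefore lets an adversary choose $p$ from a set $\mathcal P$. Xu, Wang, Liang, Boudreau and Sokun [24] brought this objective to the three-layer network. Their main theorem gives a duality gap of $O(T^{-(1-\alpha)/2})$ for convex losses, using $T$ time slots and $K=T^{1-\alpha}$ cloud rounds. Under that bound, every saving in communication costs accuracy. The bound is also polynomial in $N$, and it measures the size of $\mathcal P$ by its diameter.

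We ask for the best gap that the three resources allow, for a given $\mathcal P$. There are three obstacles. 1) The adversary can concentrate on the areas with the largest noise, so the noise must be clipped. However, the bias of clipping can cancel the benefit of averaging over areas. 2) The weights can change only once per round, while the local models drift. 3) Acceleration accumulates both kinds of error. Our contributions are the following.

- We propose ChainMinimax. It decomposes $\mathcal P$ into scales, and it clips and regularizes each scale separately.
- Let $\gamma(\mathcal P)=\mathbb E\max_{p\in\mathcal P}|\langle p,G\rangle|$, where $G$ is standard Gaussian in $\mathbb R^N$. With $N_0$ clients per area, $\tau_2$ client-edge aggregations per round and noise level $\sigma$, we prove that the gap is at most a logarithmic factor times

$$\varepsilon_*=\underbrace{\frac{LR^2}{T^2}}_{\text{local steps}}+\underbrace{\min\Big\{\frac{LR^2}{(K\tau_2)^2},\frac{\sigma R}{\sqrt T}\Big\}}_{\text{client-edge}}+\underbrace{\min\Big\{\frac{LR^2}{K^2},\frac{\sqrt\Psi R}{K}+\frac{\sigma R}{\sqrt{N_0T}}\Big\}}_{\text{edge-cloud}}+\underbrace{\frac{\gamma(\mathcal P)\,\sigma R}{\sqrt{N_0T}}}_{\text{fairness}}.\tag{2}$$

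- We prove a lower bound that matches (2) up to logarithms whenever $\mathcal P$ contains the uniform weights.

Section 2 reviews earlier work and Section 3 gives the model. Section 4 describes the algorithm, Section 5 analyzes it, and Section 6 concludes.

## 2 RELATED WORK

Table 1 lists the closest guarantees.

**Table 1: Guarantees for smooth convex losses under full participation.**

| Reference | Hier. | Minimax | Oracle | Error |
|---|---|---|---|---|
| [8, 14] | ✗ | ✓ | stochastic | $K^{-1/2}$ |
| [24] | ✓ | ✓ | stochastic | $K^{-1/2}$ |
| [12] | ✗ | ✓ | exact | $LR^2/K^2$ |
| [22] | ✗ | ✗ | stochastic | $LR^2/K^2+\sigma R/\sqrt{NT}$ |
| This paper | ✓ | ✓ | stochastic | $\tilde O(\varepsilon_*)$ |

### 2.1 Hierarchical FL and Local Updates

Client-edge-cloud averaging was studied in [13]. For two layers and identical losses, Woodworth et al. [21] found the optimal rate up to logarithms. The first two terms of (2) have their form. For the average of dissimilar losses, the analysis of Local SGD in [22] has the term $(L\Psi R^4)^{1/3}K^{-2/3}$. Bounding the dissimilarity only at the optimum does not allow any improvement on $LR^2/K^2$ [16]. Local steps on Moreau envelopes were used for non-smooth FL in [15]. All these works keep the weights fixed.

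### 2.2 Minimax Optimization

The closest communication bound is that of Lan and Zhang [12]. With exact oracles they obtain $O(LR^2/K^2)$ for smooth losses, and $O(1/K)$ for Lipschitz losses with local proximal steps. We adopt their idea of updating the model and the weights jointly at the server. Their bounds do not cover noise and do not improve with similarity. Scaff-PD [25] has accelerated rates for strongly convex losses. Carmon et al. [6] count exact evaluations of individual losses, and Bai et al. [3] treat non-convex losses.

Near-optimal sample bounds for the full simplex are given in [5, 18, 26], and [5] uses clipping. We know of no earlier characterization for general $\mathcal P$, with or without communication constraints.

Several of our tools are borrowed. Chaining was combined with exponential weights in [7] and with robust mean estimation in [4]. Our surrogates are stochastic versions of the inexact oracles of [9]. The local solver is an accelerated method in the style of [10], with the two-phase steps of [19]. The median selection rule is due to Nemirovski and Yudin; see [11]. The lower bound adapts the alternating chains of [2, 23] and the random masking of [1, 21].

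## 3 MINIMAX OPTIMIZATION OVER THE CLIENT-EDGE-CLOUD NETWORK

There are $N\ge2$ edge areas. Area $e$ has $N_0$ clients, which share the loss $f_e$. The sets $\mathcal W\subset\mathbb R^d$ and $\mathcal P$ are compact and convex, and $\mathcal P$ lies in the probability simplex. We write $\bar p$ for the uniform weights. The problem is $\min_{w\in\mathcal W}\max_{p\in\mathcal P}F(w,p)$, and an output $(\hat w,\hat p)\in\mathcal W\times\mathcal P$ is measured by

$$\mathrm{Gap}=\max_{p\in\mathcal P}F(\hat w,p)-\min_{w\in\mathcal W}F(w,\hat p).$$

Training takes $K$ rounds. A round has $\tau_2$ periods of $\tau_1$ slots, so $T=K\tau_1\tau_2$. In each slot, each client queries one point of $\mathcal W$. It obtains estimates of the loss and its gradient there from a fresh independent sample. Information is shared within an area after each period, and among all areas after each round.

An *algorithm* is any randomized rule that chooses each query from the answers that have reached the querying client. Computation at the servers is not counted. Unlike HierMinimax, we read the sampled loss whenever we compute its gradient. All areas take part in each round, and we return to partial participation after Theorem 1.

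## 4 HIERARCHICAL CHAINED MINIMAX ALGORITHM

Put $q=1+\lceil\log_2N\rceil$ and $\Lambda=\ln(qT^3)$, and fix $x_0\in\mathcal W$. The areas report affine functions $m$, which we measure in the Euclidean norm

$$\|m\|_*^2=2m(x_0)^2+2R^2\|\nabla m\|^2 .$$

Both $\max_{\mathcal W}|m|$ and $R\|\nabla m\|$ are at most $\|m\|_*$. The algorithm has a *linear mode* and two *envelope modes*. The mode fixes the parameters $S,\lambda,V$.

**Algorithm 1: ChainMinimax**

1. Set $v_0=x_0$ and $A_k=k(k+1)/2$. Let each $\mu_i^0$ be uniform on the set $U_i$ of Section 4.2.
2. For $k=1,\dots,S$:
   - *Phase 1.* The cloud broadcasts $y_k=(A_{k-1}x_{k-1}+kv_{k-1})/A_k$. Each area $e$ uploads two affine functions $c_e^k$ and $m_e^k$.
   - *Phase 2.* The cloud computes $(v_k,\mu^k)$ by (5) and (6), and sets $x_k=(A_{k-1}x_{k-1}+kv_k)/A_k$.
3. Output $\hat p=A_S^{-1}\sum_kk\,p(\mu^k)$.
4. In the linear mode, output $\hat w=x_S$. In an envelope mode, area 1 runs (4) at $y=x_S$ in round $K$ and returns $\hat w=w_{2H}$.

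### 4.1 Phase 1: Surrogate Construction

A *sampled tangent* at $t$ is the affine function whose value and gradient at $t$ are the averages of $b$ answers at $t$. On receiving $y$, an area makes $2q$ independent affine *surrogates* as follows.

**Linear mode.** Each surrogate is a sampled tangent at $y$, with $b=\lfloor N_0\tau_1\tau_2/(2q)\rfloor$. We set $S=K$, $\lambda=L/2$ and $V=\sigma R\sqrt{10/b}$.

**Envelope modes.** In one round, an area can compute $J$ sampled tangents in sequence. In the *area mode* all its clients cooperate, and $(J,b)=(\tau_2,N_0\tau_1)$. In the *client mode* one client works alone, and $(J,b)=(\tau_1\tau_2,1)$. Let $H=\lfloor J/(6q)\rfloor$. The mode is *available* if $H\ge2\Lambda$. We set $S=K-1$, $D=qK^3$ and

$$\lambda=\max\Big\{\frac{\sqrt\Psi K}{R},\ \frac{4L\Lambda^2}{H^2},\ \frac\sigma R\sqrt{\frac D{bH}}\Big\},\qquad V=\frac{34\lambda R^2}{\sqrt D}.\tag{3}$$

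Let $\theta_0=1$ and $\theta_j=2/(2H/\Lambda+(j-H)_+)$ for $j\ge1$. Start from $w_{-1}=z_{-1}=y$ and $\ell_{-1}=0$. For $j=0,\dots,2H$, take a sampled tangent $a_j$ at $(1-\theta_j)w_{j-1}+\theta_jz_{j-1}$ and update

$$\ell_j=(1-\theta_j)\ell_{j-1}+\theta_ja_j,\qquad z_j=\Pi_{\mathcal W}(y-\nabla\ell_j/\lambda),\qquad w_j=(1-\theta_j)w_{j-1}+\theta_jz_j,\tag{4}$$

where $\Pi_{\mathcal W}$ is the projection onto $\mathcal W$. With $z=z_{2H}$, the surrogate is

$$m(x)=\ell_{2H}(z)+\tfrac\lambda2\|z-y\|^2+\lambda\langle y-z,x-y\rangle .$$

The $2q$ runs fit in one round, since $2q(2H+1)\le J$.

**Upload.** Around each of its first $2q-1$ surrogates, the area finds the smallest $\|\cdot\|_*$-ball that contains $q$ of them. The surrogate with the smallest ball is the *center* $c_e$. The area uploads $c_e$ and its last surrogate $m_e$, which is $2d+2$ numbers in total.

### 4.2 Phase 2: Model and Weight Update

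A *cover* of $\mathcal P$ consists of finite sets $U_1,\dots,U_I\subset\mathbb R^N$ and radii $r_i>0$ such that $\|u\|\le r_i$ on $U_i$ and

$$\mathcal P\subseteq\operatorname{conv}U_1+\dots+\operatorname{conv}U_I .$$

Its *cost* is $\Gamma=\sum_ir_i\sqrt{g_i}$, where $g_i=1+\ln|U_i|$.

For distributions $\mu_i$ on $U_i$, let $p(\mu)=\sum_i\sum_{u\in U_i}\mu_i(u)u$. The set $\mathcal Q=\{\mu:p(\mu)\in\mathcal P\}$ is compact and convex, and $p(\cdot)$ maps it onto $\mathcal P$. We delete from each $U_i$ the elements that have zero mass throughout $\mathcal Q$. Set

$$\beta_i=\frac{r_iVS^{3/2}}{\sqrt{g_i}},\qquad B_i=\frac{\beta_i}{4S},\qquad \eta=2\lambda+\frac1{R^2}\sum_i\beta_i .$$

Let $\mathrm{clip}_B$ be the projection onto $\{m:\|m\|_*\le B\}$. For $u\in U_i$, the cloud forms

$$\hat m^k_{i,u}=\sum_e\Big[u_ec_e^k+\mathrm{clip}_{B_i}\big(u_e(m_e^k-c_e^k)\big)\Big].\tag{5}$$

Clipping is applied after weighting. An area with a small coefficient $u_e$ is therefore clipped rarely, and the total bias scales with $\|u\|_2^2$. Finally, $(v_k,\mu^k)$ is the saddle point of

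$$\min_{v\in\mathcal W}\max_{\mu\in\mathcal Q}\ k\sum_{i,u}\mu_i(u)\hat m^k_{i,u}(v)+\eta\|v-v_{k-1}\|^2-\sum_i\beta_i\mathrm{KL}(\mu_i\|\mu_i^{k-1}).\tag{6}$$

## 5 CONVERGENCE ANALYSIS

Throughout, $C$ denotes an absolute constant, and $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants.

**Assumption 1 (Bounded Domain).** *The diameter of $\mathcal W$ is at most $R$.*

**Assumption 2 (Convexity and Smoothness).** *Each $f_e$ is convex on $\mathcal W$, and its gradient is $L$-Lipschitz there.*

**Assumption 3 (Bounded Variance).** *The answers are unbiased. For some $\sigma>0$, the gradient estimates have variance at most $\sigma^2$ and the loss estimates have variance at most $\sigma^2R^2$.*

**Assumption 4 (Bounded Gradient Dissimilarity).** *For all $w\in\mathcal W$, $p\in\mathcal P$ and $e$, we have $\sum_jp_j\|\nabla f_e(w)-\nabla f_j(w)\|^2\le\Psi$.*

These follow from the hypotheses of [24, Theorem 1], with $\sigma=\max\{\sigma_w,\sigma_p/R\}$ in its notation. Its bounds $G_w$ and $G_p$ on the gradients and losses are not needed.

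### 5.1 Upper Bound

The first lemma relates covers to Gaussian complexity.

**Lemma 1 (Cost of a Cover).** *Every $\mathcal P$ has a cover with $\Gamma\le\min\{\sqrt q,\ Cq\,\gamma(\mathcal P)\}$.*

*Proof.* See Appendix B. □

Call a random affine function $m$ a *$(\lambda,\delta,V)$-surrogate of $h$ at $y$* if its mean $\bar m$ satisfies $\mathbb E\|m-\bar m\|_*^2\le V^2$ and

$$\bar m(x)\le h(x)\le\bar m(x)+\lambda\|x-y\|^2+\delta\qquad\text{for all }x\in\mathcal W.\tag{7}$$

Define the Moreau envelope $M_e(x)=\min_{w\in\mathcal W}\{f_e(w)+\frac\lambda2\|w-x\|^2\}$. It satisfies $M_e\le f_e$ on $\mathcal W$.

**Lemma 2 (Local Surrogates).** *The linear mode produces $(\lambda,0,V)$-surrogates of $f_e$. An available envelope mode produces $(\lambda,22\lambda R^2/D,V)$-surrogates of $M_e$, and*

$$\mathbb E\big[f_e(w_{2H})+\tfrac\lambda2\|w_{2H}-y\|^2\big]\le M_e(y)+11\lambda R^2/D.\tag{8}$$

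*Proof.* See Appendix C. □

The next lemma is the main step. It shows that noise of bounded variance enters the gap only through the cost of the cover.

**Lemma 3 (Chained Update).** *Suppose that $h_e\le f_e$ on $\mathcal W$ and that, given the past, the surrogates of area $e$ in round $k$ are $(\lambda,\delta,V)$-surrogates of $h_e$ at $y_k$. Then*

$$\mathbb E\Big[\max_{p\in\mathcal P}\sum_ep_eh_e(x_S)-\min_{w\in\mathcal W}F(w,\hat p)\Big]\le\frac{4\lambda R^2}{S^2}+S\delta+\frac{406\,\Gamma V}{\sqrt S}.$$

*Proof.* See Appendix D. □

The envelopes of different areas are attained at different points. The last lemma shows that the point of area 1 serves all of them.

**Lemma 4 (One Model for All Areas).** *Fix $x$ and $\hat w\in\mathcal W$, and let $\Delta=f_1(\hat w)+\frac\lambda2\|\hat w-x\|^2-M_1(x)$. Then $f_e(\hat w)\le M_e(x)+2\Delta+4\Psi/\lambda$ for every $e$.*

*Proof.* Let $\varphi_e=f_e+\frac\lambda2\|\cdot-x\|^2$, with minimizer $w_e^*$ on $\mathcal W$. Fix any $p\in\mathcal P$. By Assumption 4 and Jensen's inequality, each $\nabla f_e$ is within $\sqrt\Psi$ of $\nabla_wF(\cdot,p)$. So $\varphi_e-\varphi_1$ is $2\sqrt\Psi$-Lipschitz, and

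$$\varphi_e(\hat w)-\varphi_e(w_e^*)\le\varphi_1(\hat w)-\varphi_1(w_e^*)+2\sqrt\Psi\big(\|\hat w-w_1^*\|+\|w_e^*-w_1^*\|\big).$$

Strong convexity gives $\varphi_1(\hat w)-\varphi_1(w_e^*)\le\Delta-\frac\lambda2\|w_e^*-w_1^*\|^2$ and $\frac\lambda2\|\hat w-w_1^*\|^2\le\Delta$. Apply $2\sqrt\Psi t\le2\Psi/\lambda+\lambda t^2/2$ to both distances, and use $f_e\le\varphi_e$. □

**Theorem 1.** *Let Assumptions 1–4 hold, with $K\ge2$ and $N_0\tau_1\tau_2\ge2q$. Take a cover of cost $\Gamma\le\sqrt q$. In a mode determined by the problem parameters, ChainMinimax satisfies $\mathbb E\,\mathrm{Gap}\le C\min\{E_0,E_1,E_2\}$, where*

$$E_0=\frac{LR^2}{K^2}+\frac{\sqrt q\,\Gamma\sigma R}{\sqrt{N_0T}},$$

$$E_1=\frac{\sqrt\Psi R}K+\frac{q^2\Lambda^2LR^2}{(K\tau_2)^2}+\frac{q\sigma R}{\sqrt{N_0T}},\qquad E_2=\frac{\sqrt\Psi R}K+\frac{q^2\Lambda^2LR^2}{T^2}+\frac{q\sigma R}{\sqrt T}.$$

*In particular, the cover of Lemma 1 gives $\mathbb E\,\mathrm{Gap}\le Cq^2\Lambda^2\varepsilon_*$.*

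*Proof.* In the linear mode $b\ge N_0\tau_1\tau_2/(4q)$. Lemmas 2 and 3, with $h_e=f_e$, give $\mathbb E\,\mathrm{Gap}\lesssim E_0$.

In an available envelope mode, apply Lemmas 2 and 3 with $h_e=M_e$, and then Lemma 4 with (8). Since $S\ge K/2$, $D=qK^3$ and $\Gamma\le\sqrt q$,

$$\mathbb E\,\mathrm{Gap}\lesssim\frac{\lambda R^2}{K^2}+\frac\Psi\lambda\lesssim\frac{\sqrt\Psi R}K+\frac{q^2\Lambda^2LR^2}{(KJ)^2}+\frac{q\sigma R}{\sqrt{KJb}}.\tag{9}$$

The second step uses (3) and $H\ge J/(12q)$. The right side is $E_1$ in the area mode and $E_2$ in the client mode. If a mode is unavailable, then $J\le18q\Lambda$. As $KJb\le N_0T$, the quantity $E_0$ is then at most a constant times the right side of (9).

For the last claim, use $E_0$ if the edge-cloud minimum in (2) equals $LR^2/K^2$. Otherwise use $E_1$ or $E_2$, according to whether the first or second entry attains the client-edge minimum. □

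**Comparison with HierMinimax.** For any learning rates, the bound of [24, Theorem 1] is at least of order

$$\frac{R_{\mathcal P}G_p}{\sqrt K}+\frac{NRG_w}{\sqrt T}+\frac{N(L\Psi R^4)^{1/3}}{K^{2/3}},$$

where $R_{\mathcal P}$ is the diameter of $\mathcal P$. With $K=T^{1-\alpha}$, the bound $E_0$ replaces the rate $T^{-(1-\alpha)/2}$ by $T^{-\min\{1/2,\,2(1-\alpha)\}}$. The bounds $E_1$ and $E_2$ go further. Given enough local work, they beat the exact-oracle rate $LR^2/K^2$ of [12] whenever $\sqrt\Psi\ll LR/K$.

**The price of fairness.** The factor $\gamma(\mathcal P)$ measures how much of the speedup from $N$ areas survives.

- For $\mathcal P=\{\bar p\}$ we have $\gamma\asymp N^{-1/2}$, and for the full simplex $\gamma\asymp\sqrt{\ln N}$.
- For fairness among $n$ equal regions, each weighted uniformly inside, $\gamma\asymp\sqrt{n\ln(2n)/N}$.
- For the weights $(1-t)\bar p+tp$, with $p$ ranging over the simplex, $\gamma\asymp N^{-1/2}+t\sqrt{\ln N}$. By contrast, $R_{\mathcal P}G_p\asymp t\sqrt N$ for losses of order one.

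Each of these sets has a cover with at most $N+1$ points and $\Gamma\lesssim\gamma$. Take the vertices or, in the last case, the point $(1-t)\bar p$ and the coordinate vectors scaled by $t$. For general $\mathcal P$, the cover of Lemma 1 can have size exponential in $N$.

**Partial participation.** If only $m_{\mathcal E}$ areas can take part in a round, the cloud polls them in turn. Theorem 1 then holds with $K$ replaced by $\lfloor K/\lceil N/m_{\mathcal E}\rceil\rfloor$, also inside $T$. Similarly, merging $2q$ consecutive rounds removes the condition $N_0\tau_1\tau_2\ge2q$ at a logarithmic cost when $K\ge4q$.

### 5.2 Lower Bound

**Theorem 2.** *Fix $L,R,\sigma>0$, $\Psi\ge0$, the network, the budgets, and any $\mathcal P$ that contains $\bar p$. Let $\mathcal W$ be the ball of radius $R/2$ about the origin in a sufficiently high dimension. For every algorithm, some instance satisfying Assumptions 1–4 has*

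$$\mathbb E\,\mathrm{Gap}\gtrsim\frac{\varepsilon_*}{(2+\ln(NN_0))^2}+\min\Big\{\frac{\sqrt\Psi R}K,\frac{LR^2}{K^2}\Big\}+\frac{\gamma(\mathcal P)\sigma R}{\sqrt{N_0T}}.$$

*Proof.* See Appendix E. □

Thus (2) is the optimal gap up to logarithms. As $\tau_1\tau_2\to\infty$, the two theorems meet at $\min\{\sqrt\Psi R/K,LR^2/K^2\}$ up to absolute constants.

The theorems also show how fairness and similarity interact. Suppose the target $\varepsilon$ is the statistical limit $\gamma(\mathcal P)\sigma R/\sqrt{N_0T}$, and the first two terms of (2) are below it. Ignoring logarithms, the full simplex needs $1+\min\{\sqrt\Psi R/\varepsilon,\sqrt{LR^2/\varepsilon}\}$ rounds, so similarity saves communication. If $\gamma(\mathcal P)\ll1$, then $\sqrt{LR^2/\varepsilon}$ rounds are needed even when $\Psi=0$.

## 6 CONCLUSION

We have characterized, up to logarithms, the duality gap of smooth convex minimax fair optimization over a three-layer network. The fairness constraint enters through its Gaussian complexity, and similarity enters through $\sqrt\Psi R/K$. Optimality is proved for full participation and $\bar p\in\mathcal P$. In the other cases we prove only the upper bound. The algorithm needs the problem parameters, and its cloud step need not be efficient for general $\mathcal P$. Non-convex losses are not treated.

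## A PREREQUISITES TO PROOFS

We use three standard facts. The first two can be found in [20].

- *Sudakov's inequality.* Every $\epsilon$-separated set $\mathcal N\subseteq\mathcal P$ satisfies $\epsilon\sqrt{\ln|\mathcal N|}\le C\gamma(\mathcal P)$.
- The unit sphere of $\mathbb R^N$ has a $\frac12$-net with at most $5^N$ points.
- *Gibbs' inequality.* For distributions $\mu,\mu'$ on a finite set, $\sum_u\mu(u)t_u-\mathrm{KL}(\mu\|\mu')\le\ln\sum_u\mu'(u)e^{t_u}$.

**Lemma 5 (Accuracy of the Centers).** *In each round, given the past, $\mathbb E\max_e\|c_e-\bar m_e\|_*^2\le90V^2$.*

*Proof.* Let $t_e$ be the $q$-th smallest distance from $\bar m_e$ to the first $2q-1$ surrogates. The $q$ nearest ones are within $2t_e$ of each other, so the ball around $c_e$ has radius at most $2t_e$. That ball contains $q$ of the $2q-1$ surrogates, and hence one of the $q$ nearest. Thus $\|c_e-\bar m_e\|_*\le3t_e$.

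By Markov's inequality and independence, $\Pr(t_e^2>xV^2)\le\binom{2q-1}qx^{-q}\le\frac12(4/x)^q$. Since $2^q\ge2N$ and $q\ge2$,

$$\mathbb E\max_et_e^2/V^2\le8+\frac N2\int_8^\infty(4/x)^q\,dx\le10.\qquad\square$$

Let $\Xi(t)=e^t-1-t$. It is nonnegative, it increases on $[0,\infty)$, and $\Xi(t)\le\Xi(|t|)$. The following argument is due to Pinelis [17].

**Lemma 6 (Exponential Moment).** *Let $X$ be a sum of independent mean-zero vectors of Euclidean norm at most 1, with $\mathbb E\|X\|^2\le\nu$. Then $1+\mathbb E\,\Xi(\|X\|)\le e^{2\nu}$.*

*Proof.* The Hessian of $x\mapsto\cosh\|x\|$ has norm at most $\cosh\|x\|$. Also $\cosh\|x+t\xi\|\le e^{t\|\xi\|}\cosh\|x\|$ for $t\ge0$. For a summand $\xi$, Taylor's formula therefore gives

$$\mathbb E\cosh\|x+\xi\|\le\big(1+\mathbb E\,\Xi(\|\xi\|)\big)\cosh\|x\|\le\big(1+\mathbb E\|\xi\|^2\big)\cosh\|x\|.$$

By induction, $\mathbb E\cosh\|X\|\le e^\nu$. Finally, $1+\Xi(t)\le2\cosh t-1$ and $2e^\nu-1\le e^{2\nu}$. □

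## B PROOF OF LEMMA 1

The $N$ coordinate vectors form a cover of cost $\sqrt{1+\ln N}\le\sqrt q$.

For the other bound, let $\rho=\max_{\mathcal P}\|p\|$, so that $\rho\lesssim\gamma(\mathcal P)$. Put $\epsilon_i=2^{-i}\rho$ and $n=\lceil\log_2\sqrt N\rceil$. Let $\mathcal N_0=\{0\}$. For $1\le i\le n$, let $\mathcal N_i$ be a maximal $\epsilon_i$-separated subset of $\mathcal P$, and define

$$U_i=\{a-a':a\in\mathcal N_i,\ a'\in\mathcal N_{i-1},\ \|a-a'\|\le3\epsilon_i\},\qquad r_i=3\epsilon_i .$$

Sudakov's inequality gives $r_i\sqrt{g_i}\lesssim\gamma(\mathcal P)$. Each $p\in\mathcal P$ is within $\epsilon_i$ of $\mathcal N_i$ for every $i$. By telescoping, $p$ is within $\epsilon_n$ of $U_1+\dots+U_n$.

Let $U_{n+1}$ be a $\frac12$-net of the unit sphere, scaled by $r_{n+1}=2\epsilon_n$. Its support function is at least $\epsilon_n$ in every unit direction, so its convex hull contains the ball of radius $\epsilon_n$. Its cost is at most $2\epsilon_n\sqrt{1+N\ln5}\le4\rho$. These $n+1\le q$ sets form the required cover. □

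## C PROOF OF LEMMA 2

Drop the index $e$ and put $s=\sigma/\sqrt b$. A sampled tangent is the true tangent plus a mean-zero affine error $n$. Given the past, $\mathbb E\|\nabla n\|^2\le s^2$, and $\mathbb E\,n(w)^2\le4s^2R^2$ for each $w\in\mathcal W$. Hence $\mathbb E\|n\|_*^2\le10s^2R^2$. With Assumption 2, this settles the linear mode.

For an envelope mode, define

$$\varphi=f+\tfrac\lambda2\|\cdot-y\|^2,\qquad\psi_j=\ell_j+\tfrac\lambda2\|\cdot-y\|^2,\qquad\Delta_j=\varphi(w_j)-\psi_j(z_j).$$

The point $z_j$ minimizes $\psi_j$ on $\mathcal W$, and $m(y)=\psi_{2H}(z)$. Let $n_j$ be the error of $a_j$. Put $\delta_0=\lambda R^2/D$ and $V_0=\lambda R^2/\sqrt D\ge\delta_0$. By (3), $sR/\sqrt H\le V_0$.

**One step.** Let $j\ge1$ and $d_j=\|z_j-z_{j-1}\|$. The point $w_j$ is at distance $\theta_jd_j$ from the query point. Smoothness and convexity give

$$\varphi(w_j)\le(1-\theta_j)\varphi(w_{j-1})+\theta_j\big(a_j(z_j)-n_j(z_j)+\tfrac\lambda2\|z_j-y\|^2\big)+\tfrac L2\theta_j^2d_j^2 .$$

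Strong convexity of $\psi_{j-1}$ gives

$$\psi_j(z_j)\ge(1-\theta_j)\big(\psi_{j-1}(z_{j-1})+\tfrac\lambda2d_j^2\big)+\theta_j\big(a_j(z_j)+\tfrac\lambda2\|z_j-y\|^2\big).$$

We have $\theta_j\le\frac12$, $L\theta_j^2\le\lambda/4$ and $d_j\le R$. Subtracting yields

$$\Delta_j\le(1-\theta_j)\Delta_{j-1}-\theta_jn_j(z_j)-\tfrac\lambda8d_j^2\le(1-\theta_j)\Delta_{j-1}+\theta_jX_j,$$

where

$$X_j=-n_j(z_{j-1})+\min\{2\theta_j\|\nabla n_j\|^2/\lambda,\ R\|\nabla n_j\|\}.$$

Given the past, $X_j$ has mean in $[0,2\theta_js^2/\lambda]$ and second moment at most $9s^2R^2$.

**Summation.** Let $\omega_j=\theta_j\prod_{i=j+1}^{2H}(1-\theta_i)$. These weights sum to 1, and

$$\ell_{2H}=\sum_{j\ge0}\omega_ja_j,\qquad\Delta_{2H}\le\omega_0\Delta_0+\sum_{j\ge1}\omega_jX_j .$$

Since $KH\le T$, we have $\omega_0\le e^{-\Lambda}\le1/(DH^2)$.

Define $\Sigma_0=0$ and $\Sigma_j=(1-\theta_j)\Sigma_{j-1}+\theta_j^2$. We claim that $\Sigma_j\le2\theta_j$. For $j\le H$ the step is constant, so $\Sigma_j\le\theta_j$. For $j>H$, write $\theta_j=2/t$, so that $\theta_{j-1}=2/(t-1)$. Induction then gives $\Sigma_j\le\frac{4(t-2)}{t(t-1)}+\frac4{t^2}\le\frac4t$. Therefore

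$$\sum_{j\ge1}\omega_j^2\le\sum_{j\ge1}\omega_j\theta_j=\Sigma_{2H}\le4/H.$$

Next, $\Delta_0\le LR^2/2+|n_0(y)|+R\|\nabla n_0\|$. By (3), $L\le\lambda H^2/4$ and $s\le\lambda R\sqrt H$. So $\omega_0$ times this bound has $L^2$ norm at most $3\delta_0$. The conditional means of the terms $\omega_jX_j$ sum to at most $8s^2/(\lambda H)\le8\delta_0$. The remaining martingale has $L^2$ norm at most $6sR/\sqrt H\le6V_0$. Thus

$$\mathbb E\Delta_{2H}\le11\delta_0,\qquad\|(\Delta_{2H})_+\|_{L^2}\le17V_0.\tag{10}$$

**The mean.** For $w\in\mathcal W$ and $x\in\mathbb R^d$, the inequality $\psi_{2H}(w)\ge\psi_{2H}(z)+\frac\lambda2\|w-z\|^2$ rearranges to the first step of

$$m(x)+\tfrac\lambda2\|z-w+x-y\|^2\le\ell_{2H}(w)+\tfrac\lambda2\|w-x\|^2\le f(w)+\tfrac\lambda2\|w-x\|^2+\sum_{j\ge0}\omega_jn_j(w).\tag{11}$$

The second step is convexity. Taking expectations and then minimizing over $w$ gives $\bar m\le M$ on $\mathbb R^d$. Since $\varphi(w_{2H})=m(y)+\Delta_{2H}$, inequality (10) proves (8). As $M(y)\le\varphi(w_{2H})$, it also gives $M(y)\le\bar m(y)+11\delta_0$.

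Let $w^*$ minimize $\varphi$ on $\mathcal W$. Using $w^*$ as a test point in the definition of $M$ gives $M(x)+M(2y-x)\le2M(y)+\lambda\|x-y\|^2$. Also $M(2y-x)\ge2\bar m(y)-\bar m(x)$. Together these prove (7) with $\delta=22\delta_0$.

**The variance.** Take $x=y$ and $w=w^*$ in (11). Its expectation gives $\frac\lambda2\mathbb E\|z-w^*\|^2\le11\delta_0$, that is, $\lambda^2R^2\,\mathbb E\|z-w^*\|^2\le22V_0^2$. The same inequality gives

$$\|(m(y)-M(y))_+\|_{L^2}\le2sR\sqrt{5/H}\le5V_0 .$$

Since $M(y)-m(y)\le\Delta_{2H}$, inequality (10) yields $\|m(y)-M(y)\|_{L^2}\le18V_0$. Compare $m$ with the deterministic function $m^\circ(x)=M(y)+\lambda\langle y-w^*,x-y\rangle$:

$$\mathbb E\|m-\bar m\|_*^2\le\mathbb E\|m-m^\circ\|_*^2\le2(23V_0)^2+44V_0^2\le V^2.\qquad\square$$

## D PROOF OF LEMMA 3

Let $\mathbb E_k$ denote expectation given the earlier rounds and the centers of round $k$. Put $\bar m_u^k=\sum_eu_e\bar m_e^k$, and define

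$$X_{i,u}^k=\frac k{\beta_i}\big(\hat m_{i,u}^k-\mathbb E_k\hat m_{i,u}^k\big),\qquad b_i^k=\max_{u\in U_i}\|\mathbb E_k\hat m_{i,u}^k-\bar m_u^k\|_*,\qquad\nu_i=\frac{g_i}S .$$

**Noise and bias.** Under $\mathbb E_k$, the function $X_{i,u}^k$ is a sum of $N$ independent mean-zero terms, and term $e$ depends only on $m_e^k$. Each term has norm at most $2kB_i/\beta_i\le\frac12$. Clipping is 1-Lipschitz and so does not increase variance. Hence

$$\mathbb E_k\|X_{i,u}^k\|_*^2\le k^2r_i^2V^2/\beta_i^2\le\nu_i.\tag{12}$$

Also $\|m-\mathrm{clip}_B(m)\|_*=(\|m\|_*-B)_+\le\|m\|_*^2/(4B)$. This gives

$$b_i^k\le\frac{r_i^2}{4B_i}\Big(V^2+\max_e\|c_e^k-\bar m_e^k\|_*^2\Big).$$

By Lemma 5, $\mathbb Eb_i^k\le91\beta_ig_i/S^2$. Therefore

$$2\sum_kk\,\mathbb Eb_i^k\le182\beta_ig_i.\tag{13}$$

**A pathwise bound.** Put $t_k=\|v_k-v_{k-1}\|/R\le1$. We have $x_k-y_k=k(v_k-v_{k-1})/A_k$ and $k^2/A_k\le2$. So (7) gives, for each $e$,

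$$A_kh_e(x_k)\le A_{k-1}h_e(x_{k-1})+k\,\bar m_e^k(v_k)+2\lambda R^2t_k^2+A_k\delta.\tag{14}$$

The set $\mathcal Q$ contains a strictly positive point, and entropy has infinite slope at zero. So every $\mu^k$ is strictly positive. The optimality conditions of (6) give, for all $w\in\mathcal W$ and $\mu\in\mathcal Q$,

$$\begin{aligned}k\sum_{i,u}\big[\mu_i(u)\hat m_{i,u}^k(v_k)-\mu_i^k(u)\hat m_{i,u}^k(w)\big]\le{}&\eta\big(\|w-v_{k-1}\|^2-\|w-v_k\|^2-R^2t_k^2\big)\\&+\sum_i\beta_i\big[\mathrm{KL}(\mu_i\|\mu_i^{k-1})-\mathrm{KL}(\mu_i\|\mu_i^k)-\mathrm{KL}(\mu_i^k\|\mu_i^{k-1})\big].\end{aligned}\tag{15}$$

Average (14) with the weights $p(\mu)$, and sum over $k$. Note that $\sum_ep(\mu)_e\bar m_e^k=\sum_{i,u}\mu_i(u)\bar m_u^k$, and that $\sum_kk\sum_ep(\mu^k)_e\bar m_e^k(w)\le A_SF(w,\hat p)$. Now apply (15), using $\eta R^2=2\lambda R^2+\sum_i\beta_i$ and $\mathrm{KL}(\mu_i\|\mu_i^0)\le g_i$. Maximizing over $\mu$ and $w$ gives

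$$A_S\Big[\max_p\sum_ep_eh_e(x_S)-\min_wF(w,\hat p)\Big]\le2\lambda R^2+SA_S\delta+\sum_i\Big[\beta_i(2g_i+P_i+Q_i)+2\sum_kk\,b_i^k\Big],\tag{16}$$

where

$$P_i=\max_{u\in U_i}\sum_k\big[-X_{i,u}^k(v_k)-t_k^2\big],\qquad Q_i=\max_{w\in\mathcal W}\sum_k\Big[\sum_u\mu_i^k(u)X_{i,u}^k(w)-\mathrm{KL}(\mu_i^k\|\mu_i^{k-1})\Big].$$

Both $v_k$ and $\mu^k$ depend on the noise of round $k$. The negative terms in $P_i$ and $Q_i$ pay for this dependence. We now fix $i$ and omit it.

**The term $P$.** For $X=X_u^k$, we have

$$-X(v_k)-t_k^2\le-X(v_{k-1})+t_k\|X\|_*-t_k^2\le Y_u^k:=-X(v_{k-1})+\min\{\|X\|_*^2,\|X\|_*\}.$$

Here $\mathbb E_kY_u^k\le\nu$ and $|Y_u^k|\le2\|X\|_*$. Lemma 6 applied to $2X$ gives $\mathbb E_ke^{Y_u^k}\le\nu+e^{8\nu}\le e^{9\nu}$. By Jensen's inequality,

$$\mathbb EP\le\ln\sum_u\mathbb E\exp\Big(\sum_kY_u^k\Big)\le\ln|U|+9S\nu\le10g .$$

**The term $Q$.** Let $\bar X^k=\sum_u\mu^{k-1}(u)X_u^k$. By Gibbs' inequality, for every $w$ the $k$-th summand of $Q$ is at most

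$$\bar X^k(w)+\ln\sum_u\mu^{k-1}(u)e^{X_u^k(w)-\bar X^k(w)}\le\bar X^k(w)+\ln\Big(1+\sum_u\mu^{k-1}(u)\,\Xi\big(\|X_u^k-\bar X^k\|_*\big)\Big).$$

The last logarithm does not depend on $w$. Under $\mathbb E_k$, the function $X_u^k-\bar X^k$ is a sum over the areas of independent mean-zero terms of norm at most 1. Its second moment is at most $4\nu$. By Lemma 6 and Jensen's inequality, the logarithm has expectation at most $8\nu$.

The $\bar X^k$ are martingale differences, so (12) gives $\mathbb E\|\sum_k\bar X^k\|_*\le\sqrt{S\nu}\le g$. Thus $\mathbb EQ\le9g$.

With (13), the last sum in (16) has expectation at most $203\sum_i\beta_ig_i=203\,\Gamma VS^{3/2}$. Dividing by $A_S\ge S^2/2$ completes the proof. □

## E PROOF OF THEOREM 2

It suffices to prove each term on a separate instance, since a maximum of boundedly many terms is comparable to their sum. We may use random instances, because some realization is at least as hard as the average.

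**The fairness term.** Let $f_e$ be the constant $\vartheta_e$, where $\vartheta\sim\mathcal N(0,t^2I)$ and $t=\sigma R/\sqrt{N_0T}$. Add $\mathcal N(0,\sigma^2R^2)$ noise to each loss. The posterior mean $\tilde\vartheta$, given all answers, has law $\mathcal N(0,t^2I/2)$. Hence

$$\mathbb E\,\mathrm{Gap}=\mathbb E\max_p\langle p,\vartheta\rangle-\mathbb E\langle\hat p,\tilde\vartheta\rangle\ge(1-2^{-1/2})\,t\,\mathbb E\max_p\langle p,G\rangle .$$

Next fix a unit vector $o$, and let every $f_e(w)=\vartheta\langle o,w\rangle$ with $\vartheta\sim\mathcal N(0,\sigma^2/(NN_0T))$. Answer each query with the value and gradient of $(\vartheta+\xi)\langle o,\cdot\rangle$, where $\xi\sim\mathcal N(0,\sigma^2)$. The same argument gives

$$\mathbb E\,\mathrm{Gap}\ge\tfrac R2\big(\mathbb E|\vartheta|-\mathbb E|\tilde\vartheta|\big)\gtrsim\frac{\sigma R}{\sqrt{NN_0T}}.$$

Since $\bar p\in\mathcal P$, we have $\gamma(\mathcal P)\le2\,\mathbb E\max_p\langle p,G\rangle+N^{-1/2}$. This proves the fairness term.

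**A chain of losses.** For an integer $n$, put $a=R/(2\sqrt n)$ and $\kappa=a/(4n)$. Let $\chi$ be the even function with $\chi(0)=0$ and $\chi'(t)=\min\{1,(t/\kappa-1)_+\}$ for $t\ge0$. It is convex, 1-Lipschitz and $1/\kappa$-smooth. It vanishes on $[-\kappa,\kappa]$, and $\chi(t)\ge|t|-3\kappa/2$.

Draw orthonormal vectors $o_1,\dots,o_n$ uniformly at random. Write $w[0]=a$ and $w[i]=\langle o_i,w\rangle$. Define the *links* and the *progress* by

$$\chi_i(w)=\chi(w[i]-w[i+1])\quad(0\le i<n),\qquad\mathrm{prog}(w)=\max\{i:|w[i]|>\kappa/2\}.$$

Links with $i>\mathrm{prog}(w)$ have zero value and gradient at $w$. All links vanish at $a\sum_io_i\in\mathcal W$. Any signed sum of distinct links has gradient norm at most $2\sqrt n$ and is $4/\kappa$-smooth. So $c$ times a sum of distinct links is $L$-smooth if $c\le c_L:=LR/(32n^{3/2})$. By the triangle inequality,

$$\mathrm{prog}(w)<n\quad\Longrightarrow\quad\sum_i\chi_i(w)\ge a-\frac\kappa2-\frac{3n\kappa}2\ge\frac R{4\sqrt n}.\tag{17}$$

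Index the queries by client and slot. Say that $\iota'$ *precedes* $\iota$ if the answer to $\iota'$ can reach the client of $\iota$ before $\iota$ is made.

**Lemma 7 (Hidden Directions).** *Fix all randomness except $o_1,\dots,o_n$. Suppose there are integers $j(\iota)\le j^+(\iota)<n$ with the following properties.*

- *If $\iota'$ precedes $\iota$, then $j^+(\iota')\le j(\iota)$.*
- *Whenever $\mathrm{prog}(w)\le j(\iota)$, the answer to $\iota$ at $w$ equals a fixed function of $w,o_1,\dots,o_{j^+(\iota)}$.*

*If $d$ is large enough, then $\mathrm{prog}(\hat w)<n$ with probability at least $\frac12$.*

*Proof.* Consider the run in which these fixed functions supply all answers. By induction, the point $w$ of query $\iota$ depends only on $o_1,\dots,o_{j(\iota)}$. Given those vectors, each later $o_i$ is uniform on the unit sphere of a subspace of dimension at least $d-n$. Chebyshev's inequality gives $\Pr(|w[i]|>\kappa/2)\le R^2/(\kappa^2(d-n))$. The output depends only on $o_1,\dots,o_{n-1}$, so the same bound holds for $\hat w[n]$.

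There are at most $n(NN_0T+1)$ such events. For large $d$, with probability at least $\frac12$ none occurs. In that case the run coincides with the true run. □

**The dissimilarity term.** Take $n=K+1$, exact answers, and

$$f_e=c\sum_{i\equiv e\ (\mathrm{mod}\ 2)}\chi_i,\qquad c=\min\Big\{c_L,\frac{\sqrt\Psi}{2\sqrt n}\Big\}.$$

Assumptions 1–4 hold, and $\min_wF(w,p)=0$ for every $p$.

For a query in round $k$, set $j=j^+=k$ if its area holds link $k-1$, and $j=j^+=k-1$ otherwise. In both cases the area does not hold link $j$. So when $\mathrm{prog}(w)\le j$, the answer involves only $o_1,\dots,o_j$, and Lemma 7 applies. Each parity class contains at least $N/3$ areas, so $F(w,\bar p)\ge\frac c3\sum_i\chi_i(w)$. By (17),

$$\mathbb E\,\mathrm{Gap}\gtrsim\frac{cR}{\sqrt n}\gtrsim\min\Big\{\frac{LR^2}{K^2},\frac{\sqrt\Psi R}K\Big\}.\tag{18}$$

**The remaining terms.** Give every area the loss $c\sum_i\chi_i$. For each query, draw a coin $Z\sim\mathrm{Bernoulli}(\varrho)$. In the answer, multiply the value and gradient of link $\mathrm{prog}(w)$, if it exists, by $Z/\varrho$. The answer is unbiased. Its gradient variance is at most $2c^2(1-\varrho)/\varrho$, and its loss variance is at most $c^2R^2(1-\varrho)/\varrho$. We may therefore take $c=\min\{c_L,\sigma\sqrt{\varrho/2}\}$, or $c=c_L$ if $\varrho=1$.

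A *path* is a sequence of queries, each preceding the next. Let $j^+(\iota)$ be the largest sum of coins along a path ending at $\iota$, and let $j(\iota)=j^+(\iota)-Z_\iota$. If $\mathrm{prog}(w)\le j(\iota)$, then $\mathrm{prog}(w)$ and all earlier links can be computed from $o_1,\dots,o_{j(\iota)}$. One more direction is needed only when $Z_\iota=1$. So Lemma 7 applies whenever $Y=\max_\iota j^+(\iota)<n$.

If $\mathbb EY\le\bar Y$, take $n=\lceil2\bar Y\rceil$. Then $Y<n$ with probability at least $\frac12$, and (17) gives

$$\mathbb E\,\mathrm{Gap}\ge\frac{cR}{16\sqrt n}\gtrsim\min\Big\{\frac{LR^2}{n^2},\ \sigma R\sqrt{\frac\varrho n}\Big\},$$

where the second entry is absent if $\varrho=1$.

Put $l=2+\ln(NN_0)$. A binomial variable $X$ of mean 1 has $\mathbb Ee^X\le e^2$. So the maximum of at most $NN_0$ such variables has mean at most $l$. We make three choices of $\varrho$.

- For $\varrho=1$, take $\bar Y=T$. This gives $LR^2/T^2$.
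- For $\varrho=1/\tau_1$, take $\bar Y=K\tau_2l$, because a path stays at one client during a period. This gives $l^{-2}\min\{LR^2/(K\tau_2)^2,\sigma R/\sqrt T\}$.
- For $\varrho=1/(N_0\tau_1\tau_2)$, take $\bar Y=Kl$, because a path stays in one area during a round. This gives $l^{-2}\min\{LR^2/K^2,\sigma R/\sqrt{N_0T}\}$.

The last bound and (18) give the edge-cloud term of (2), since $\min\{x,y+z\}\le\min\{x,y\}+\min\{x,z\}$ for nonnegative numbers. This completes the proof. □
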